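# Traveling Salesperson Problems for a double integrator over rough terrain

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how far the known tour times for a double integrator with bounded velocity and acceleration persist on uneven ground. The $n$ targets have independent uniform positions in a square and are lifted to the graph of a function, which the vehicle may cross. We consider random terrains with a smoothness index $\nu\in(0,2]$, defined by Hölder regularity and local nondeterminism. Fractional Brownian and Matérn surfaces are examples. First, we show that the fastest tour takes time $n^{1-1/\gamma+o(1)}$ with high probability, where $\gamma$ equals $5-2\nu$, $4$ and $2+2/\nu$ on the ranges $(0,\frac12]$, $[\frac12,1]$ and $[1,2]$. For $1<\nu<2$ we give terrains on which the bounds match up to a constant factor. Then, we find the heavy-load exponent of the waiting time when targets arrive over time. Lastly, we show that a Dubins vehicle has the same tour exponent for $\nu<\frac12$ and a strictly larger one for $\frac12<\nu<2$. Its exponent jumps from $3/4$ to $8/9$ as $\nu$ crosses $\frac12$.

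## I. Introduction

The Euclidean Traveling Salesperson Problem (TSP) on $n$ uniform points of a square has cost of order $\sqrt n$ [1]. This order does not change if the square is bent into a Lipschitz surface. We study the corresponding question for the double integrator TSP (DITSP), in which the cost of a tour is the time taken by a vehicle with bounded velocity and acceleration.

Savla, Bullo and Frazzoli [2] showed that the DITSP on uniform random targets has order $n^{2/3}$ in a rectangle and $n^{4/5}$ in a box. Their STOP-GO-STOP strategy visits any $n$ targets in a square in time $O(n^{3/4})$. They also showed that the two stochastic orders hold for the Dubins vehicle, which has constant speed and bounded curvature. Adler and Karaman [3] extended the stochastic bounds to general dynamics, and Adler, Gal and Karaman [4] studied their dependence on the target density. These stochastic results assume a density on a smooth workspace. Fractal distributions have been treated for the Euclidean TSP [5], [4].

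Our motivation is that the waypoints of a survey aircraft follow the ground, and so fill neither a rectangle nor a box. Throughout, the terrain locates the targets and is not an obstacle. Our lower bounds remain valid if it is one.

We make three contributions. First, we determine the DITSP exponent on random terrains of every index $\nu\in(0,2]$, in the sense of Definition 2.1. The planar bound $O(n^{2/3})$ extends to all terrains with Lipschitz gradient, and to no larger Hölder class. The STOP-GO-STOP exponent $3/4$ cannot be improved over the class of Lipschitz terrains, even for random targets. Second, we determine the heavy-load exponent for the Dynamic Traveling Repairperson Problem (DTRP). Third, we show where the equivalence with the Dubins vehicle ends. On certain terrains of index $\frac12$, changing the turning radius by a constant factor changes the tour time by a power of $n$.

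The table lists the exponents of $n$ in the tour time and of the arrival rate $\lambda$ in the DTRP system time.

| Index | Double integrator, tour | Double integrator, DTRP | Dubins, tour | Dubins, DTRP |
|---|---|---|---|---|
| $0<\nu<\frac12$ | $\frac{4-2\nu}{5-2\nu}$ | $4-2\nu$ | $\frac{4-2\nu}{5-2\nu}$ | $4-2\nu$ |
| $\nu=\frac12$ | $\frac34$ | $3$ | between $\frac34$ and $\frac89$ | between $3$ and $8$ |
| $\frac12<\nu<1$ | $\frac34$ | $3$ | $\frac4{5-\nu}$ | $\frac4{1-\nu}$ |
| $1\le\nu<2$ | $\frac{\nu+2}{2\nu+2}$ | $1+\frac2\nu$ | $1$ | $\infty$ |

Between $\nu=\frac12$ and $\nu=1$, smoothing the terrain leaves the double integrator exponent unchanged and makes the Dubins vehicle slower.

Three techniques come from earlier work. Covering requests by chains of a partial order is used in disk scheduling [6], [7]. Counting discretized curves to bound the number of random points on a smooth curve is due to Arias-Castro, Donoho, Huo and Tovey [8], and was applied to vehicles in [3]. Angel, Balka, Máthé and Peres [9] iterated local-time estimates across scales to bound the sets on which fractional Brownian motion is unusually regular. We adapt their argument in Theorems 3.5 and 5.1.

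## II. Setup and terrain estimates

A double integrator follows a trajectory $p$ in $\mathbb R^3$ with Lipschitz velocity and
$$\|\dot p\|\le1,\qquad\|\ddot p\|\le1 .$$
Other positive bounds change optimal times by at most a constant factor. We write points as $(x,z)\in\mathbb R^2\times\mathbb R$ and let $\mathcal Q=[0,1]^2$.

Given a continuous $F:\mathbb R^2\to\mathbb R$, the target set is $P=\{(X_i,F(X_i))\}_{i\le n}$. The $X_i$ are uniform in $\mathcal Q$ and independent of each other and of $F$. Let $\mu$ be the law of a target given $F$. Let $\operatorname{DITSP}(P)$ be the least duration of a closed trajectory through $P$.

For $0<\beta\le1$, let $\Lambda^\beta$ be the class of locally $\beta$-Hölder functions. For $1<\beta\le2$, let it be the class of functions with gradient in $\Lambda^{\beta-1}$.

**Definition 2.1 (Terrain of index $\nu$).** A continuous random function $F$ has *index* $\nu\in(0,2]$ if:

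- (T1) Almost surely, $F\in\Lambda^\beta$ for all $0<\beta<\nu$.
- (T2) There is a constant $A$ such that, for all distinct $x_1,\dots,x_k\in\mathcal Q$ and all intervals $I_1,\dots,I_k$,
$$\Pr[F(x_i)\in I_i\text{ for all }i]\le\prod_{i=2}^k A|I_i|\,\delta_i^{-\nu},\qquad\delta_i=\min_{j<i}\|x_i-x_j\| .$$

Deleting points other than $x_1$ can only increase the remaining $\delta_i$. Hence each factor in (T2) may be replaced by its minimum with $1$.

Fix a smooth function $\psi$, supported in the open unit disc and equal to $1$ on $[-\frac12,\frac12]^2$.

**Lemma 2.2 (Examples).** *The following terrains have index $\nu$.*

1. *The fractional Brownian surface with Hurst index $\nu<1$, pinned to zero at distance $2$ from $\mathcal Q$.*
2. *A centered stationary Gaussian field with spectral density $f(\omega)\asymp(1+\|\omega\|)^{-2-2\nu}$, such as the Matérn field.*
3. *The series terrain*
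$$F(x)=\sum_{j\ge0}2^{-j\nu}\sum_{k\in\mathbb Z^2}\zeta_{j,k}\,\psi(2^jx-k),\tag{1}$$
*with independent coefficients $\zeta_{j,k}$ uniform in $[-1,1]$. For $\nu\notin\{1,2\}$ it belongs to $\Lambda^\nu$, with a deterministic bound on its norm.*

*Proof.* In the Gaussian cases, (T1) is Kolmogorov's criterion applied to $F$ or $\nabla F$. Property (T2) follows by successive conditioning from
$$\operatorname{Var}\big(F(x_i)\mid F(x_j),\,j<i\big)\ge c\,\delta_i^{2\nu}.$$
For the first example this inequality is [10, Lemma 7.1]. For the second we recall the standard argument. Put $e(\omega)=1-\sum_{j<i}a_j\exp(\mathrm i\,\omega\cdot(x_j-x_i))$. Fourier inversion gives $\int e(\omega)\,\delta_i^2\hat\psi(\delta_i\omega)\,d\omega=4\pi^2$. By Cauchy–Schwarz, $\int|e|^2f\ge c\,\delta_i^{2\nu}$, and this integral is the variance of $F(x_i)-\sum_{j<i}a_jF(x_j)$.

In (1), the derivatives of order $r\le2$ of level $j$ are $O(2^{j(r-\nu)})$. Summing over levels gives the stated regularity. For each $i\ge2$, choose a bump that equals $1$ at $x_i$ and whose level satisfies $\delta_i/4<2^{-j}\le\delta_i/2$. It vanishes at all earlier points, so the chosen bumps are distinct. Given all other coefficients, $(F(x_i))_{i\ge2}$ is a triangular affine function of the chosen ones, with diagonal entries at least $(\delta_i/4)^\nu$. This gives (T2). ∎

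Statements about a random terrain hold for almost every $F$. *With high probability* (w.h.p.) means with probability $1-O(n^{-k})$ for every $k$, conditionally on $F$. We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ if $a\le C_\epsilon n^\epsilon b$ for every $\epsilon>0$. Constants may depend on $F$ and on fixed parameters. They never depend on $n$ or on the segment, tube or trajectory under consideration. Set
$$\bar\nu=\min\{\nu,1\},\qquad\gamma=\begin{cases}5-2\nu,&0<\nu\le\frac12,\\4,&\frac12\le\nu\le1,\\2+2/\nu,&1\le\nu\le2.\end{cases}$$

Let $r\ge n^{-C}$. By (T1), on any segment of $\mathcal Q$ of length at most $r$,
$$\operatorname{osc}F\lessapprox r^{\bar\nu},\qquad|F-\text{its linear interpolant}|\lessapprox r^\nu .\tag{2}$$

For a segment $\ell\subset\mathcal Q\times\mathbb R$, let $Y(\ell,h)$ be the length of the horizontal projection of $\{(x,z)\in\ell:|z-F(x)|\le h\}$.

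**Lemma 2.3 (Contact with a segment).** *Let $F$ have index $\nu$ and fix $C$. Uniformly over $h\ge n^{-C}$, $L>0$ and segments $\ell$ of horizontal length at most $L$,*
$$Y(\ell,h)\lessapprox\Psi:=\begin{cases}hL^{1-\nu},&\nu\le1,\\h^{1/\nu},&\nu\ge1.\end{cases}$$

*Proof.* The bound $Y\le\min\{L,2\}$ suffices if $L\le h^{1/\nu}$ or if $h$ is bounded below. By monotonicity we may therefore take $h$ small and dyadic, and $L\in[h^{1/\nu},2]$ dyadic. Then $\Psi\ge h^{1/\nu}$.

Fix a segment $\ell'$ of horizontal length at most $4L$. Ordering $k$ points along it and using (T2) gives
$$\operatorname E\,Y(\ell',2h)^k\le k!\,4L\Big(\int_0^{4L}\min\{1,4Ahr^{-\nu}\}\,dr\Big)^{k-1}\le C_k\,h^{-1/\nu}\big(\Psi\log\tfrac1h\big)^k .$$
Thus, for each $\epsilon>0$, the probability that $Y(\ell',2h)>h^{-\epsilon}\Psi$ decays faster than any power of $h$.

Let $\Delta=h^{\lceil4/\nu\rceil}$. The number of segments with endpoints in $\Delta\mathbb Z^3\cap(\mathcal Q\times[-1/h,1/h])$ is polynomial in $1/h$. By Borel–Cantelli, almost surely none of them violates the bound, for any of the values of $L$, once $h$ is small.

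Given an arbitrary $\ell$, trim it to the first and last points with $|z-F(x)|\le h$, and round the endpoints to obtain $\ell'$. At corresponding points, $z-F(x)$ changes by $O(\Delta^{\nu/3})$, which is at most $h$ for small $h$. The horizontal length changes by at most $2\Delta$. Hence $Y(\ell,h)\le Y(\ell',2h)+2\Delta\lesssim h^{-\epsilon}\Psi$. ∎

Fix a constant $R\ge1$, as large as each application requires. A *$t$-tube* is the $Rt^2$-neighborhood of a segment of length at most $Rt$, called its axis. Its *steepness* is $\sigma=1+S$, where $S\in[0,\infty]$ is the slope of the axis.

**Lemma 2.4 (Targets in a tube).** *Let $F$ have index $\nu$ and let $t=t(n)\in[1/n,1]$. With high probability, the number of targets in every $t$-tube is*

- *(a) $\lessapprox1+nt^\gamma$;*
- *(b) $\lessapprox1+n\sigma^\nu t^{5-\nu}$, if $\nu\le1$.*

*Proof.* We first show that the $\mu$-mass of a tube is $\lessapprox t^\gamma$, and also $\lessapprox\sigma^\nu t^{5-\nu}$ if $\nu\le1$. Put $w=Rt^2$.

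Suppose $\sigma\ge1/t$. The tube projects into a square of side $O(t^2)$, so its mass is $\lesssim t^4$. Its height is $O(t)$. For $\nu\le1$, Lemma 2.3 on horizontal segments and Fubini's theorem give mass $\lessapprox t^2\cdot t\cdot t^{2-2\nu}=t^{5-2\nu}$. Both bounds follow.

Suppose $\sigma<1/t$. Use horizontal coordinates $(\xi,r)$ along and across the axis. In the tube,
$$|r|\le w,\qquad|z-z_0-S\xi|\le\sigma w,$$
and $\xi$ ranges over an interval of length $O(t/\sigma)$. For fixed $r$, let $Z_r$ be the set of these $\xi$ at which the terrain over $\mathcal Q$ satisfies the second inequality. If $\nu\le1$, Lemma 2.3 gives $|Z_r|\lessapprox\sigma t^2(t/\sigma)^{1-\nu}$. The mass is then $\lessapprox\sigma^\nu t^{5-\nu}\le t^{5-2\nu}$. This proves the second bound, and the first for $\nu\le\frac12$.

For $\nu>\frac12$, let $L=\operatorname{diam}Z_r$. If $L\le4w$, then $|Z_r|\lesssim t^2$. Otherwise, comparing the two ends of $Z_r$ gives $\sigma L\le L+2\sigma w+\operatorname{osc}F$. Since $2\sigma w\le\sigma L/2$, (2) yields $\sigma L^{1-\bar\nu}\lessapprox1$. Lemma 2.3 with this $L$ gives $|Z_r|\lessapprox t^2$ for $\nu\le1$, and $|Z_r|\lessapprox t^{2/\nu}$ for $\nu\ge1$. Integrating over $r$ gives mass $\lessapprox t^\gamma$.

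To pass from masses to counts, round the endpoints of the axis to a grid of mesh $w/2$. The $2w$-neighborhood $U$ of the rounded axis contains the tube and lies within $3w$ of the original axis. So $U$ obeys the same mass bounds. Only polynomially many sets $U$ meet the terrain over $\mathcal Q$. By Chernoff's bound, w.h.p. each contains at most $6n\mu(U)+\log^2n$ targets. ∎

## III. The stochastic DITSP on a terrain

We say that a vehicle has *tour exponent* $\alpha$ if, for every $\epsilon>0$, the following both hold w.h.p.:

- some tour of $P$ takes time at most $n^{\alpha+\epsilon}$;
- every trajectory through at least half of $P$ takes time at least $n^{\alpha-\epsilon}$.

Requiring only half of the targets in the lower bound will be useful for the DTRP.

### A. Lower bounds

**Theorem 3.1 (Lower bound for every index).** *Let $F$ have index $\nu\in(0,2]$. With high probability, every trajectory through half of $P$ has duration $\gtrapprox n^{1-1/\gamma}$.*

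*Proof.* Let $t=n^{-1/\gamma}$. A piece of trajectory of duration $t$ lies in a $t$-tube about its tangent segment. By Lemma 2.4(a) it visits $\lessapprox1$ targets, so $\gtrapprox n$ pieces are needed. ∎

For $\nu>1$ we can remove the factor $n^\epsilon$.

**Theorem 3.2 (Lower bound on differentiable terrains).** *Let $F$ have index $\nu\in(1,2]$. With high probability, every trajectory through half of $P$ has duration $\Omega(n^{(\nu+2)/(2\nu+2)})$.*

*Proof.* It suffices to work, for each integer $M\ge1$, on the event that $F$ is bounded by $M$ and $M$-Lipschitz on $\mathcal Q$. In this proof constants depend on $F$ only through $M$. For a small constant $\theta$, put
$$t=(\theta/n)^{1/\gamma},\qquad b=t^{2/\nu},\qquad K=\lceil\log^2n\rceil .$$
Then $bt^2=t^\gamma$ and $Kt^2=o(b)$.

Consider a piece of trajectory of duration $Kt$ that meets the terrain over $\mathcal Q$. Round its positions at times $0,t,\dots,Kt$ to points $y_j\in t^2\mathbb Z^3$. Then $y_0$ and $y_1$ are bounded and $\|y_{j+1}-2y_j+y_{j-1}\|\le5t^2$. There are at most $n^CC^K$ such sequences. The piece lies in the $2t^2$-neighborhood $\Gamma$ of the polygon $(y_j)$.

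Every edge differs from the first by at most $5Kt^2$. Let $a$ and $S$ be the horizontal length and the slope of the first edge. We bound the probability that $\Gamma$ contains $K$ targets.

*Case 1: $a\le b$.* The projection of $\Gamma$ has area $\lesssim Kbt^2=K\theta/n$. The probability is at most $(n\mu(\Gamma))^K/K!\le(C\theta)^K$.

*Case 2: $a>b$ and $S>2M$.* The set $\Gamma$ lies within $O(K^2t^2)$ of a line of slope $S$. Its intersection with an $M$-Lipschitz graph therefore has diameter $O(K^2t^2)$. Since $\gamma<4$, we get $\mu(\Gamma)\lesssim K^4t^4\le K\theta/n$ for large $n$, and we conclude as in Case 1.

*Case 3: $a>b$ and $S\le2M$.* Use horizontal coordinates $(\xi,r)$ along and across the first edge. For large $n$, the polygon lies on the graph of a $3M$-Lipschitz map $\xi\mapsto(\phi(\xi),g(\xi))$ defined on $\mathbb R$. On $\Gamma$, both $|r-\phi(\xi)|$ and $|z-g(\xi)|$ are at most $w=8Mt^2$. Order $K$ targets by $\xi$ and average over $F$ as well. By (T2), the expected number of $K$-subsets of $P\cap\Gamma$ is at most
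$$2n^K(2w)^K\Big(\int_0^\infty\min\{1,2Aw\xi^{-\nu}\}\,d\xi\Big)^{K-1}\le(C\theta)^K/b .$$

For small $\theta$ and large $n$, a union bound shows that, with probability at most $e^{-2K}$, the event on $F$ holds and some $\Gamma$ contains $K$ targets. By Markov's inequality and Borel–Cantelli, the conditional probability given $F$ is eventually at most $e^{-K}$. If no $\Gamma$ contains $K$ targets, visiting $n/2$ targets takes time at least $(n/(2K)-1)Kt\gtrsim n^{1-1/\gamma}$. ∎

### B. Constructive upper bounds

#### 1) The basic construction

We let one coordinate advance at a constant rate and steer in the other two.

**Lemma 3.3 (Covering by chains).** *Let $(s_i,y_i)\in\mathbb R\times\mathbb R^2$ be finitely many distinct points and let $\kappa>0$. The relation*
$$i\preceq j\iff s_j-s_i\ge\max\{\|y_j-y_i\|^{1/2},\ \|y_j-y_i\|/\kappa\}$$
*is a partial order. If every antichain has at most $K$ elements, then the points lie on the graphs of at most $K$ functions $y(s)$. These satisfy $\|\dot y\|\le2\kappa$ and $\|\ddot y\|\le6$, and take values in the convex hull of the $y_i$.*

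*Proof.* The function $\max\{\sqrt r,r/\kappa\}$ is increasing and subadditive, which gives transitivity. By Dilworth's theorem [11], a finite partial order splits into as many chains as its largest antichain has elements. Between consecutive points of a chain set
$$y(s)=y_i+(y_j-y_i)(3r^2-2r^3),\qquad r=\frac{s-s_i}{s_j-s_i},$$
and keep $y$ constant before the first point and after the last. The velocity vanishes at each junction, and the bounds follow by differentiation. ∎

The Chain-Covering Algorithm chooses coordinates $(s,y)$, computes a minimum chain partition by bipartite matching, and flies one *pass* per chain, with $s$ as time. Our passes stay in a bounded region and have $O(1)$ velocity and acceleration. They can thus be joined cyclically by cubic arcs of unit duration. A constant slowdown makes the resulting tour admissible.

#### 2) The smooth case: passes along the terrain

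**Theorem 3.4 (Upper bound on a Hölder class).** *Let $1\le\beta\le2$ and let $F\in\Lambda^\beta$ be any fixed function. With high probability, $\operatorname{DITSP}(P)=O(n^{(\beta+2)/(2\beta+2)})$.*

*Proof.* Put $t=n^{-\beta/(2\beta+2)}$, $b=t^{2/\beta}$ and $v=b/t$. Then $t^2\le b$, $v\le1$ and $nb=t^{-2}$. Convolve $F$ with an even mollifier of radius $b$. The result $G$ satisfies, on $\mathcal Q$,
$$|F-G|\lesssim b^\beta=t^2,\qquad\|\nabla G\|\lesssim1,\qquad\|\nabla^2G\|\lesssim b^{\beta-2}=v^{-2}.$$

Apply Lemma 3.3 with $s=x^{(1)}/v$, $y=(x^{(2)},z-G(x))$ and $\kappa=v$. A pass is
$$x(s)=(vs,y^{(1)}(s)),\qquad z(s)=G(x(s))+y^{(2)}(s),\qquad0\le s\le1/v .$$
Since $\|\dot x\|\lesssim v$, the chain rule shows that its velocity and acceleration are $O(1)$.

Consider two incomparable targets whose second coordinates differ by $g$. Their $y$-coordinates differ by at most $g+O(t^2)$. Their first coordinates therefore differ by $O(v\sqrt g+g+b)$.

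Fix $K\ge1+t^{-2}$ targets, condition on their second coordinates, and sort them by that coordinate. The gaps $g_i$ sum to at most $1$. By the inequality of arithmetic and geometric means and the concavity of the square root, these targets form an antichain with probability at most
$$\prod_{i=1}^{K-1}C\,(v\sqrt{g_i}+g_i+b)\le(3Cb)^{K-1}.$$
There are at most $(en/K)^K$ choices of the targets, and $nb=t^{-2}$. So w.h.p. there is no antichain of size $\lceil C't^{-2}\rceil$, for a large constant $C'$. The tour takes time $O(t^{-2}/v)=O(nt)$. ∎

#### 3) The rough case: vertical passes

For $\nu\le1$ the vehicle climbs at a constant rate $v$ and steers horizontally. Take $s=z/v$, $y=x$ and $\kappa=2$. A pass lasts $O(1/v)$, and any two members of an antichain satisfy
$$|z-z'|\le v\,\|x-x'\|^{1/2}.\tag{3}$$

**Theorem 3.5 (Upper bound on rough terrains).** *Let $F$ have index $\nu\le1$ and let $\epsilon>0$. With high probability, vertical passes at a suitable rate give a tour of duration at most $n^{1-1/\gamma+\epsilon}$. If $\nu<\frac12$, any constant rate $v>0$ is suitable.*

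*Proof.* Fix a large integer $J$. Put $B=\lceil n^{2/(\gamma J)}\rceil$, $L_j=B^{-j}$ and $t=L_J^{1/2}\asymp n^{-1/\gamma}$. If $\nu\ge\frac12$, choose $v=t^{2\nu-1}/B$.

Subdivide $\mathcal Q$ into nested squares of sides $L_0,\dots,L_J$. Given an antichain, call a square *occupied* if a member lies over it.

Consider an occupied square of side $L_j$, with a member at height $z_0$. By (2) and (3), on each of its occupied children,
$$|F-z_0|\lessapprox vL_j^{1/2}+L_{j+1}^\nu .$$
Apply Lemma 2.3 to the horizontal segments at height $z_0$ that cross the square parallel to one side. By Fubini's theorem, the number of occupied children is
$$\lessapprox\frac{(vL_j^{1/2}+L_{j+1}^\nu)\,L_j^{2-\nu}}{L_{j+1}^2}=B^{2-\nu}\big(1+vB^\nu L_j^{1/2-\nu}\big).$$

If $\nu\ge\frac12$, the last bracket is at most $2$, because $L_j\ge t^2$. If $\nu<\frac12$, it is always $O(B)$, and it is $O(1)$ once $j\ge\nu/(\frac12-\nu)$. Multiplying over the $J$ levels, the number of occupied squares of side $t^2$ is $\lessapprox B^{C_0}t^{2\nu-4}$, where $C_0$ depends only on $\nu$.

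By (3), the members over one such square lie in a vertical $t$-tube. By Lemma 2.4(a) there are $\lessapprox1$ of them. The tour therefore takes time
$$\lessapprox B^{C_0}t^{2\nu-4}/v\lesssim B^{C_0+1}t^{1-\gamma}.$$
Taking $J$ large proves the claim. ∎

**Remark 3.6.** By Theorems 3.1, 3.4 (with $\beta\uparrow\nu$) and 3.5, the double integrator has tour exponent $1-1/\gamma$ on every terrain of index $\nu\in(0,2]$. On the series terrain (1) with $1<\nu<2$, Theorems 3.2 and 3.4 give, w.h.p.,
$$\operatorname{DITSP}(P)=\Theta\big(n^{(\nu+2)/(2\nu+2)}\big).$$
Thus the planar order $O(n^{2/3})$ holds throughout $\Lambda^2$ and fails in every $\Lambda^\beta$ with $\beta<2$.

The planar STOP-GO-STOP bound of [2] uses only a Euclidean tour of length $O(\sqrt n)$ in a bounded region. It therefore gives $O(n^{3/4})$ for arbitrary targets on a Lipschitz terrain. Letting $\nu\downarrow1$ shows that no strategy achieves a smaller exponent on all such terrains.

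Theorem 3.5 uses (T2). We do not claim it for every function in $\Lambda^\nu$ when $\nu<1$.

## IV. The DTRP on a terrain

### A. The model

Targets arrive as a Poisson process of rate $\lambda$, with independent locations of law $\mu$. Let $T_j$ be the time between the arrival of target $j$ and its visit. The system time of a policy $\Phi$ is $T_\Phi=\limsup_j\operatorname E[T_j\mid F]$. Let $T^*(\lambda)=\inf_\Phi T_\Phi$.

### B. Bounds on the system time

**Theorem 4.1 (Heavy-load system time).** *For a double integrator on a terrain of index $\nu\in(0,2]$, we have $T^*(\lambda)=\lambda^{\gamma-1+o(1)}$ as $\lambda\to\infty$.*

*Proof.* Let $\alpha=1-1/\gamma$, so that $\gamma-1=\alpha/(1-\alpha)$.

For the lower bound, fix $0<a<\alpha$ and put $n=\lfloor(\lambda/4)^{1/(1-a)}\rfloor$. Suppose $T_\Phi<\infty$, and take $n$ consecutive targets whose expected waits are at most $T_\Phi+1$. By Markov's inequality, with probability at least $\frac12$, half of them wait at most $4(T_\Phi+1)$. With probability tending to one, they all arrive within time $2n/\lambda\le n^a/2$, and every trajectory through half of them lasts at least $n^a$. Hence $4(T_\Phi+1)\ge n^a/2$. Now let $a\uparrow\alpha$.

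For the upper bound we batch the targets, as in [12]. Fix $\alpha<a<1$ and form batches of $n=\lceil(4\lambda)^{1/(1-a)}\rceil$ consecutive arrivals. Serve the batches in order, by tours that start and end in a fixed state.

This is a single-server queue with independent interarrival times $U$ and service times $S$. We have $\operatorname EU=n/\lambda\ge4n^a$ and $\operatorname{Var}U=n/\lambda^2$. A tour of duration $O(n)$ always exists, so $\operatorname ES^2\le4n^{2a}$ for large $\lambda$. Kingman's inequality [13] bounds the mean queueing delay by
$$\frac{\operatorname{Var}U+\operatorname{Var}S}{2(\operatorname EU-\operatorname ES)}\lesssim\frac n\lambda .$$
Forming and serving a batch also take expected time $O(n/\lambda)=O(\lambda^{a/(1-a)})$. Now let $a\downarrow\alpha$. ∎

## V. Extension to the Dubins vehicle

A Dubins vehicle with turning radius $\rho>0$ satisfies $\|\dot p\|=1$ and $\|\ddot p\|\le1/\rho$. After a constant slowdown it is a double integrator, so Theorem 3.1 applies to it. Any two of its states in a bounded region can be joined in bounded time: turn both headings to the vertical, and then use a planar Dubins path.

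**Theorem 5.1 (Tour exponent for the Dubins vehicle).** *Fix $\rho>0$ and let $F$ have index $\nu$. The tour exponent is*
$$\frac{4-2\nu}{5-2\nu}\quad\text{if }0<\nu<\tfrac12,\qquad\frac4{5-\nu}\quad\text{if }\tfrac12<\nu\le1,\qquad1\quad\text{if }1\le\nu<2 .$$
*For $\nu=\frac12$, w.h.p. the optimal tour time is $\gtrapprox n^{3/4}$ and $\lessapprox n^{8/9}$.*

*Proof.* We begin with the upper bounds. Put $v=\sqrt{6\rho}$ and $\kappa=2$. A pass along a coordinate axis at rate $v$ has speed at least $v$ and acceleration at most $6$. Its curvature is thus at most $1/\rho$, and its length is $O(1)$. Theorems 3.1 and 3.5 now settle the case $\nu<\frac12$. For $\nu\ge1$, visiting the targets separately takes time $O(n)$.

For $\frac12\le\nu\le1$, let $t=n^{-1/(5-\nu)}$ and sweep horizontally, as in [2]. Cover the terrain by $O(t^{-4})$ rows of cross-section $t^2\times t^2$, cut into boxes of length $2vt$. By Lemma 2.4(b), each box holds $\lessapprox1$ targets. With $s=x^{(1)}/v$ and $y=(x^{(2)},z)$, targets in distinct nonadjacent boxes of a row are comparable. Each row therefore needs $\lessapprox1$ passes, and the total time is $\lessapprox t^{-4}=n^{4/(5-\nu)}$.

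It remains to prove the lower bound for $\frac12<\nu<2$. Let $t=n^{-1/(5-\nu)}$ if $\nu\le1$, and $t=n^{-1/\gamma}$ otherwise. It suffices to show that every path of a small constant length $c\le\min\{1,\rho/4\}$ visits $\lessapprox t^{\bar\nu-1}$ targets.

Write the path as $p=(x,z)$, with its first visit at time $0$ and its last at time $s^*$. If $s^*<t$, the claim follows from Lemma 2.4(a). Assume $s^*\ge t$, and let $u=\|\dot x(0)\|$.

*Step 1: steep paths leave the terrain quickly.* We claim that
$$s^*\le\rho u/2,\qquad(s^*)^{1-\bar\nu}\lessapprox u^{\bar\nu}.\tag{4}$$
This is clear if $u\ge\frac12$. Otherwise $|\dot z|\ge\frac12$ along the path. For a fixed $\beta\in(\frac12,\bar\nu)$, we then have
$$s^*/2\le|F(x(s^*))-F(x(0))|\lesssim\big(us^*+(s^*)^2/\rho\big)^\beta .$$
If $s^*>\rho u/2$, this gives $s^*\lesssim(s^*)^{2\beta}$, which is impossible for small $c$. The first part of (4) follows. The horizontal displacement is then at most $2us^*$, and (2) gives the second part.

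In particular $u\gtrsim t$, and $\|\dot x-\dot x(0)\|\le u/2$ on $[0,s^*]$.

*Step 2: covering the visit times.* Fix a large integer $J$, and put $B=n^{1/J}$ and $\tau_j=s^*B^{-j}$. Let $j_0=\lceil\nu/(2-\nu)\rceil$. For $j_0\le j\le J$,
$$\tau_j^{2\bar\nu}\lessapprox(u\tau_{j+1})^\nu .\tag{5}$$
For $\nu\le1$ this holds because $B\tau_j\le s^*\lesssim u$. For $\nu>1$ it holds because $u\gtrapprox1$ by (4), and $B^\nu\tau_j^{2-\nu}\le1$.

Take a subinterval of $[0,s^*]$ of length at most $\tau_j$. Greedily choose visit times $s_0<\dots<s_k$ in it, with gaps at least $\tau_{j+1}$, so that the intervals $[s_i,s_i+\tau_{j+1})$ cover all its visit times. We show that $k\lessapprox B^{1-\bar\nu}$, and may assume $k\ge1$.

Let $\ell(s)=(\tilde x(s),\tilde z(s))$ be the affinely parametrized chord from $p(s_0)$ to $p(s_k)$. It lies over $\mathcal Q$, has horizontal speed comparable to $u$, and satisfies $\|\ell(s)-p(s)\|\lesssim\tau_j^2$. By (2), the function $f(s)=F(\tilde x(s))-\tilde z(s)$ satisfies $|f(s_i)|\lessapprox\tau_j^{2\bar\nu}$. By (2) and (5), $|f|\lessapprox(ug)^\nu$ throughout any gap of length $g$.

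Suppose that $N_g$ gaps have length in $[g,2g)$, where $g\ge\tau_{j+1}$. Lemma 2.3 gives
$$N_g\,ug\lessapprox ug\,(\tau_j/g)^{1-\bar\nu}.$$
Summing over dyadic ranges of $g$ yields $k\lessapprox B^{1-\bar\nu}$.

Use the trivial factor $B+1$ for the first $j_0$ refinements, and stop at the first $j$ with $\tau_j\le t$. The visit times are then covered by $\lessapprox B^{j_0+1}(s^*/t)^{1-\bar\nu}$ intervals of length at most $t$.

*Step 3: counting targets.* On each of these intervals the path lies in a $t$-tube of steepness $O(1/u)$. It visits $\lessapprox u^{-\bar\nu}$ targets there, by Lemma 2.4(b) if $\nu\le1$ and by Lemma 2.4(a) otherwise. By (4), the total is $\lessapprox B^{j_0+1}t^{\bar\nu-1}$. Since $J$ is arbitrary, the claim follows. ∎

**Remark 5.2.** The proof of Theorem 4.1 uses the upper and lower tour bounds separately, and it applies to the Dubins vehicle. This gives the last column of the table. In particular, for $1\le\nu<2$ the Dubins system time eventually exceeds every power of $\lambda$, whereas that of the double integrator is at most $\lambda^{3+o(1)}$.

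At the critical index, both bounds in Theorem 5.1 can be approached on one terrain. For the rest of this section, assume that $F$ has index $\frac12$ and that, for a deterministic $M\ge1$,
$$|F(x)|\le M,\qquad|F(x)-F(x')|\le M\|x-x'\|^{1/2}\quad\text{on }\mathcal Q.\tag{6}$$
The series terrain (1) with $\nu=\frac12$ is an example.

**Theorem 5.3 (Dependence on the turning radius).** *Let $F$ have index $\frac12$ and satisfy (6). For every $\epsilon>0$ there are $0<\rho_-<\rho_+$ with the following property. With high probability, the optimal Dubins tour time is at most $n^{3/4+\epsilon}$ for each fixed $\rho\le\rho_-$, and at least $n^{8/9-\epsilon}$ for each fixed $\rho\ge\rho_+$.*

The proof uses scales of constant ratio, so we can no longer afford a factor $n^{o(1)}$ at each scale. Fix $\eta\in(0,\frac12)$ and a large integer $B$. Put $L_j=B^{-j}$ and $h_j=7ML_{j+1}^{1/2}$, and let $D(x,r)$ denote a closed disc. Call scale $j$ *crowded at* $x$ if some segment $\ell$ over $\mathcal Q\cap D(x,2L_j)$ has
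$$Y(\ell,h_j)\ge B^{1/2+\eta}L_{j+1}.$$

**Lemma 5.4 (Few scales are crowded).** *Under the assumptions of Theorem 5.3, let $B$ be large in terms of $\eta$, $A$ and $M$. Almost surely, for all large $J$, no $x\in\mathcal Q$ has more than $\eta J$ crowded scales $j<J$.*

*Proof.* Constants in this proof depend only on $A$ and $M$. Suppose $x$ has $m=\lceil\eta J\rceil$ crowded scales. Round $(x,F(x))$ to $(\hat x,\hat z)\in L_J\mathbb Z^3$.

At each of the $m$ scales, trim the witnessing segment as in Lemma 2.3, and round its endpoints to $L_{j+1}\mathbb Z^2\times L_{j+1}^{1/2}\mathbb Z$. The rounded segment lies over $D(\hat x,4L_j)$, at heights within $O(L_j^{1/2})$ of $\hat z$. This leaves $O(B^5)$ possibilities. In total there are at most $C^JB^{8J}$ choices of the rounded point, the scales and the segments.

Let $Y_j$ be the value of $Y(\cdot,2h_j)$ for the rounded segment, omitting its part over $D(\hat x,8L_{j+1})$. Rounding changes $z-F(x)$ by at most $h_j$. Rounding and omission together lose at most $18L_{j+1}$ of length. Thus $Y_j\ge\frac12B^{1/2+\eta}L_{j+1}$ at all $m$ scales.

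Fix one choice. Expand $\operatorname E\prod_jY_j^k$ as an integral over $k$ points on each segment. Apply (T2), listing the points from the finest scale to the coarsest.

A point $y$ of scale $j$ is at distance at least $\|y-\hat x\|/2$ from all points of finer scales. Its factor $\delta^{-1/2}$ is therefore at most
$$\sqrt2\,\|y-\hat x\|^{-1/2}+\sum_{y'}\|y-y'\|^{-1/2},$$
where $y'$ ranges over the earlier points of the same scale. The integral of this expression along the segment is $O(kL_j^{1/2})$.

Integrate in reverse order. Each point contributes $O(kh_jL_j^{1/2})=O(kB^{1/2}L_{j+1})$, except the very first, which contributes $O(L_j)$. By Markov's inequality, the fixed choice satisfies all $m$ lower bounds with probability at most $B^{1/2}(CkB^{-\eta})^{km}$.

Take $k=\lceil20/\eta^2\rceil$, and $B$ so large that $Ck\le B^{\eta/2}$. The union bound is then at most $B^{1/2}C^JB^{-2J}$, which is summable for large $B$. Borel–Cantelli completes the proof. ∎

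*Proof of Theorem 5.3.* Choose $\eta<\min\{\epsilon/2,\frac12\}$, and $B$ as in Lemma 5.4 with $B^\eta\ge8$.

We use the following count. Suppose a tree has depth $H$ and at most $N$ children per node. Suppose also that every branch has at most $m$ nodes with more than $N_0$ children, where $N_0\ge1$. Then the tree has at most $N_0^HN^m$ leaves, because a uniform random descent reaches each leaf with probability at least $N_0^{-H}N^{-m}$.

*Small radius.* Let $\rho\le1/(6B)$, and use vertical passes with $v=\sqrt{6\rho}\le B^{-1/2}$. Choose $J$ with $L_J\asymp n^{-1/2}$. Consider the tree of squares occupied by an antichain, as in Theorem 3.5.

By (3) and (6), $F$ is within $h_j$ of a single height on all occupied children of a square of side $L_j$. If there are more than $B^{3/2+\eta}$ such children, Fubini's theorem shows that scale $j$ is crowded at every point of the square.

By Lemma 5.4, the tree has at most $B^{(3/2+3\eta)J}$ leaves. By Lemma 2.4(a), each leaf carries $\lessapprox1$ members of the antichain. The tour time is therefore $\lessapprox n^{3/4+3\eta/2}$.

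*Large radius.* Let $\rho\ge32M^2B$ and $t=n^{-2/9}$. For a path of unit length, define $s^*$ and $u$ as in the proof of Theorem 5.1. If $s^*<t$, the path visits $\lessapprox nt^4=t^{-1/2}$ targets. Assume $s^*\ge t$.

If $u<\frac12$, then (6) gives $(s^*)^2/4\le M^2(us^*+(s^*)^2/\rho)$. Hence $s^*\le8M^2u$, and this also holds if $u\ge\frac12$. It follows that $\|\dot x-\dot x(0)\|\le u/4$ on $[0,s^*]$.

Let $\xi$ be the horizontal coordinate along $\dot x(0)$. A portion of this path, or of one of its chords, on which $\xi$ increases by at most $L$ has duration at most
$$\min\{2L/u,\ s^*\}\le4M\sqrt L .\tag{7}$$

Form the tree of $B$-adic intervals of $\xi$ that contain a visit. Suppose an interval of length $L_j$ has more than $8B^{1/2+\eta}$ children in this tree. Join its first and last visits by a chord. By (7), between these visits the path stays within $16M^2L_j/\rho\le L_{j+1}$ of the corresponding points of the chord.

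Select one visit from every fourth of these children. The corresponding chord points are at least $L_{j+1}$ apart horizontally. After each of them except the last, take the piece of chord of horizontal length $L_{j+1}$. By (6) and (7), on these pieces
$$|z-F(x)|\le L_{j+1}+2ML_{j+1}^{1/2}+4ML_{j+1}^{1/2}\le h_j .$$
There are at least $B^{1/2+\eta}$ pieces, and they do not overlap. The chord lies within horizontal distance $2L_j$ of every target visited in the interval. So scale $j$ is crowded at each of these targets.

Start the tree at the first level $j_1$ with $L_{j_1}\le u^2$. It has $O(1)$ roots, since $\xi$ ranges over a length $O(us^*)=O(u^2)$. End it at the first level $J$ with $L_J\le ut/(8M^2)$. As $t\le8M^2u$, we have $J\ge j_1$ and $B^J\lesssim t^{-2}$. Also $L_J\le t$, so Lemma 5.4 applies for large $n$. The number of leaves is
$$\lesssim(8B^{1/2+\eta})^{J-j_1}B^{\eta J}\lesssim(u/t)^{1/2}\,t^{-6\eta}.$$

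Each leaf corresponds to a duration of at most $t$, and carries $\lessapprox u^{-1/2}$ targets by Lemma 2.4(b). Every path of unit length therefore visits $\lessapprox t^{-1/2-6\eta}$ targets. The tour time is $\gtrapprox nt^{1/2+6\eta}=n^{8/9-4\eta/3}$. ∎

## VI. Conclusions

We have determined the tour and DTRP exponents of a double integrator on terrains of index $\nu\in(0,2]$. The tour exponents fill the range between the planar and spatial values of [2], with a plateau at the STOP-GO-STOP value $3/4$. Three questions remain open: constant-factor bounds for $\nu\le1$, the Dubins exponent as a function of $\rho$ at $\nu=\frac12$, and matching upper bounds when the vehicle must stay above the terrain.
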